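# What is the choice of the date worth in a marketing duopoly over a social network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms allocate budgets $B_1\ge1$ and $B_2$ among $N$ agents, whose opinions then follow continuous-time consensus dynamics on a weighted directed graph. We let Firm 2 also choose the date $T\le H$ at which market shares are counted. Budgets are hard constraints, with no advertising price or per-agent cap, and $H\ge3$ is measured in response times of the fastest agent. We determine, up to universal constants and for all such $N,B_1,B_2,H$, the most that Firm 2 can gain at equilibrium over its best no-campaign share, over all networks and initial opinions. With a fixed date the gain is at most $B_2/B_1$. With a chosen date it is at most $74B_2\sqrt{\log(1+H)/B_1}$, whatever the size of the network. This bound, truncated at one, has the right order when $N\ge B_1$ and $B_1^2\le H\le e^{B_1}$. The proof rests on a maximal inequality for non-reversible Markov chains that does not depend on the number of states.

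## I. Introduction

In many duopolies one competitor controls the calendar. A government may call an early election, and a company's board may schedule a contested shareholder vote. It is natural to ask how much money this privilege is worth.

Varma, Morărescu, Lasaulce and Martin [1] study two marketers who target the agents of a social network. Their equilibrium is governed by the *agent influence power* (AIP), computed at a date $T$ that is given to both firms. The AIP depends on $T$, so a firm that chooses the date also chooses which agents matter. Its rival must defend every agent who could matter at some admissible date. The question is how many such agents a network can contain.

The political economy literature treats the election date as an option on fluctuating popularity [2], with no network to target. In the network literature, optimal targets are known to change with the horizon [3], and seed sets have been designed to serve several influence models at once [4]. Repeated campaigns are analyzed in [5], [6]. Goyal and Kearns [7] measure how a network amplifies a budget advantage. To our knowledge, none of these works prices the choice of the date in terms of budget.

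The closest mathematical result is due to Norris, Peres and Zhai [8, Prop. 1.5]. For a reversible transition matrix $\Pi$ with stationary law $\pi$, they prove
$$\sum_n\sup_{k\ge0}(\Pi^k)_{m,n}\le 2e\max\{1,\log(1/\pi_m)\}.\tag{1}$$
For general chains they use the trivial bound $N$, which a deterministic path attains in discrete time. The networks of [1] are directed, so (1) does not apply. We use instead the fact that a continuous-time chain keeps time imprecisely. This is classical for the variance of a single hitting time [9] (see [10] for recent results on graphs), but we need it for all states simultaneously.

This paper makes three contributions. We introduce the **game with a chosen date** and give an explicit water-filling defense. We prove a **size-free bound on the peak AIP** for continuous-time dynamics on arbitrary weighted digraphs. We construct **matching networks**, which determine Firm 2's largest possible gain up to universal constants when budgets are the only spending constraint. In the regime stated in the abstract, the rival's budget counts only through its square root, up to a logarithm.

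**Notation.** We write $z^+=\max\{z,0\}$, $\mathrm i$ for the imaginary unit and $1_N$ for the column vector of ones. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Logarithms are natural, and $\asymp$ means equality up to universal constant factors. No constant has been optimized.

## II. Problem statement

The influence models are those of [1]. We take the advertising prices to be zero and impose no per-agent cap.

### A. External influence model

Agent $n\in\mathcal V=\{1,\dots,N\}$ has initial opinion $y_n\in(0,1)$ in favor of Firm 2. At time $0$, Firm $i$ picks an allocation in
$$\mathcal A_i=\Big\{a_i\in[0,\infty)^N:\ \sum_n a_{i,n}\le B_i\Big\},\qquad B_i>0,$$
and the opinion of agent $n$ jumps to $(y_n+a_{2,n})/(1+a_{1,n}+a_{2,n})$.

### B. Internal influence model

Agent $m$ listens to agent $n\ne m$ with weight $\Omega_{m,n}\ge0$. After the campaign, opinions obey $\dot x=-\mathbf Lx$, where $L_{m,n}=-\Omega_{m,n}$ for $n\neq m$ and $L_{m,m}=\sum_{n\ne m}\Omega_{m,n}$. Throughout, the unit of time is chosen so that
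$$L_{m,m}\le1\quad\text{for all }m.\tag{2}$$
No connectivity or symmetry is assumed.

### C. Revenue model

The AIP at date $T$ is $\rho(T)=1_N^\top e^{-\mathbf LT}$. We normalize it as $p(T)=\rho(T)/N$. This is the law at time $T$ of the Markov chain $X$ that starts from a uniform agent and jumps from $m$ to $n$ at rate $\Omega_{m,n}$. The market share of Firm 2 is
$$s(a_1,a_2,T)=\sum_n p_n(T)\,\frac{y_n+a_{2,n}}{1+a_{1,n}+a_{2,n}}.$$

**Definition 1.** Given a deadline $H$, the *peak AIP* of agent $n$ is $\bar p_n=\max_{0\le T\le H}p_n(T)$. We denote by $t_n$ a date at which it is attained.

### D. Game-theoretic formulation

In the game $\mathcal G_H$, Firm 1 chooses $a_1\in\mathcal A_1$ and receives $1-s$. Simultaneously, Firm 2 chooses $(a_2,T)\in\mathcal A_2\times[0,H]$ and receives $s$. Put
$$v=\min_{a_1}\max_{a_2,T}s(a_1,a_2,T),\qquad s_0=\max_{0\le T\le H}s(0,0,T).$$
The *gain* of Firm 2 is $v-s_0$. It excludes what Firm 2 could obtain merely by waiting for a favorable moment. If all $y_n$ equal $y$, then $s_0=y$.

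We will use the elementary bound
$$s(a_1,a_2,T)\le s(0,0,T)+\sum_n\frac{p_n(T)}{1+a_{1,n}}\,a_{2,n}.\tag{3}$$
It gives the benchmark for a fixed date: the proportional allocation $a_{1,n}=B_1p_n(T)$ limits the gain of Firm 2 to $B_2/B_1$.

## III. Game-theoretic analysis

### A. Nash equilibrium analysis

**Proposition 1.** The game $\mathcal G_H$ has a Nash equilibrium (NE) in mixed strategies. In every NE, Firm 1 plays the same pure allocation and the expected share of Firm 2 is $v$.

*Proof.* The action sets are compact and $s$ is continuous, so an NE exists [11]. Since $p_n(T)>0$ and $y_n>0$, the share $s$ is strictly convex in $a_1$. Hence Firm 1 has a unique best response to any mixed strategy, and it is pure. Equilibria of a constant-sum game are interchangeable, so Firm 1 plays the same allocation in all of them. This pure allocation is minimax among all mixed strategies, so the value is $v$. ∎

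Thus Firm 2 gains nothing by observing $a_1$, and we may let it respond to $a_1$ when bounding $v$ from below. The next result links $v$ to the peak AIP on every network.

**Proposition 2.** Let $\delta>0$ be such that the allocation $a^{\rm WF}_n=(\bar p_n/\delta-1)^+$ has total $B_1$. Then $s(a^{\rm WF},a_2,T)\le s(0,0,T)+\delta B_2$ for all $a_2\in\mathcal A_2$ and $T\le H$, and
$$\frac{\delta B_2}{1+B_2}\le v\le s_0+\delta B_2 .$$

*Proof.* The upper bounds follow from (3), because $p_n(T)\le\delta(1+a_n^{\rm WF})$.

For the lower bound, fix $a_1\in\mathcal A_1$. Some $n$ in the support of $a^{\rm WF}$ has $a_{1,n}\le a_n^{\rm WF}$. By choosing $T=t_n$ and spending $B_2$ on this agent, Firm 2 obtains at least
$$\frac{\bar p_nB_2}{(1+a^{\rm WF}_n)(1+B_2)}=\frac{\delta B_2}{1+B_2}.\qquad∎$$

### B. Bounding the peak AIP

In this subsection $p(t)=p(0)e^{-\mathbf Lt}$, where $p(0)$ may be any probability vector. For real $d>0$ define
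$$\kappa(d)=\min\Big\{d,\ \sqrt{d\log(1+H/d)}\Big\}.$$
The function $\kappa$ is increasing, and $\kappa(d)/d$ is non-increasing. We will show that any $d$ agents have total peak AIP $O(\kappa(d))$.

By (2), $\Pi=I-\mathbf L$ is stochastic. The Neumann series therefore gives, for $\varepsilon\ge0$ and real $\omega\ne0$,
$$\big\|(\mathbf L+(\varepsilon+\mathrm i\omega)I)^{-1}\big\|_\infty\le\frac1{\sqrt{1+\omega^2}-1}\le\frac{2+|\omega|}{\omega^2}.\tag{4}$$
Define
$$R(\omega)=(\mathbf L+\mathrm i\omega I)^{-1},\qquad g_n(h)=\int_0^h(e^{-\mathbf Lt})_{n,n}\,dt.$$
Thus $g_n(h)$ is the expected time that the chain started at $n$ spends at $n$ during $[0,h]$. Our first lemma says that states where the chain lingers damp oscillations.

**Lemma 1.** For every $m\in\mathcal V$ and $\omega>0$,
$$\sum_n\omega^2g_n(1/\omega)\,|R_{m,n}(\omega)|\le49 .$$

*Proof.* The argument does not use (2), so replacing $\mathbf L$ by $\mathbf L/\omega$ reduces it to $\omega=1$. Write $g_n=g_n(1)>0$ and $1/\eta=\|R(1)\,\mathrm{diag}(g)\|_\infty$. We must prove $\eta\ge1/49$.

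By the definition of $\eta$, there are $u,f\in\mathbb C^N$ and an agent $m_0$ with
$$(\mathbf L+\mathrm iI)u=f,\qquad |f_n|\le\eta g_n,\qquad |u_n|\le1,\qquad u_{m_0}=1 .$$
Start the right-continuous chain $X$ at $m_0$ and set
$$Y_t=e^{-\mathrm it}u_{X_t},\qquad \zeta=\inf\{t:\operatorname{Re}Y_t\le\tfrac12\},\qquad A=\mathbb E\int_0^\zeta g_{X_t}\,dt .$$
Any sojourn of length $2\pi$ in one state makes $\operatorname{Re}Y\le1/2$ at some time. Hence $\mathbb E\zeta<\infty$ and $0<A<\infty$.

For each process $U$ below, let $\Delta_nU$ be its increment if $X$ jumps to $n$. Let $\mathcal DU$ be its time derivative between jumps plus $\sum_{n\neq X_t}\Omega_{X_t,n}\Delta_nU$. These processes and their drifts are bounded, so Dynkin's formula gives $\mathbb EU_\zeta-U_0=\mathbb E\int_0^\zeta\mathcal DU\,dt$.

*Step 1: the drift of $Y$.* We have $\mathcal DY=-e^{-\mathrm it}f_{X_t}$, so $|\mathcal DY|\le\eta g_{X_t}$. Since $Y_0=1$ and $\operatorname{Re}Y_\zeta\le1/2$,
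$$\tfrac12\le\eta A.\tag{5}$$
With $\Gamma=\sum_{n\ne X_t}\Omega_{X_t,n}|\Delta_nY|^2$, we also have
$$\mathcal D|Y|^2=\Gamma+2\operatorname{Re}(\overline Y\,\mathcal DY)\ge\Gamma-2\eta g_{X_t}.\tag{6}$$

*Step 2: a reflected process.* We square a reflected process, as in Kingman's bound for queues [12]. Let $V=\operatorname{Im}Y$ and
$$W_t=\sup_{0\le t'\le t}\big\{V_{t'}-V_t-\tfrac14(t-t')\big\}\in[0,2].$$
Before $\zeta$ and between jumps, $\dot V=-\operatorname{Re}Y<-1/2$, so $\dot W=\operatorname{Re}Y-1/4$. At a jump to $n$, $W$ becomes $(W-\Delta_nV)^+$. Therefore
$$\begin{aligned}\mathcal D(W^2)&\le2W(\operatorname{Re}Y-\tfrac14)+\sum_{n\ne X_t}\Omega_{X_t,n}\big((\Delta_nV)^2-2W\Delta_nV\big)\\&\le-\tfrac12W-2W\,\mathcal DV+\Gamma\\&\le-\tfrac12W+4\eta g_{X_t}+\Gamma .\end{aligned}$$
By (6), the process $W^2+1-|Y|^2$ has drift at most $-W/2+6\eta g_{X_t}$. It is non-negative and starts at zero, so
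$$\mathbb E\int_0^\zeta W_t\,dt\le12\eta A.\tag{7}$$

*Step 3: returns force $W$ to be large.* Suppose that $t'\le t<\zeta$, $t-t'\le1$ and $X_{t'}=X_t$. Then $Y_t=e^{-\mathrm i(t-t')}Y_{t'}$. Both points have real part above $1/2$, and so does the arc of angle $t-t'\le1$ that joins them. Hence
$$V_{t'}-V_t=\int_0^{t-t'}\operatorname{Re}(e^{-\mathrm iz}Y_{t'})\,dz\ge\tfrac12(t-t'),$$
which gives $t-t'\le4W_t$.

By the Markov property,
$$A=\mathbb E\int_0^\zeta\!\int_{t'}^{t'+1}\mathbf 1\{X_t=X_{t'}\}\,dt\,dt'.$$
The pairs $(t',t)$ with $t\ge\zeta$ have area at most $1/2$. For each $t<\zeta$, the contributing $t'$ have measure at most $4W_t$. Using (7) and then (5),
$$A\le\tfrac12+48\eta A\le49\eta A.\qquad∎$$

Next, we average the AIP of each agent around its own peak date, at resolution $1/\nu$:
$$F_n(\nu)=\frac\nu2\int_0^\infty e^{-\nu|t-t_n|}p_n(t)\,dt .$$

**Lemma 2.** For $0<\nu_0\le\nu_1$,
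$$\sum_n\big|F_n(\nu_1)^2-F_n(\nu_0)^2\big|\le81\log(\nu_1/\nu_0).$$

*Proof.* The integral of $p_n$ over any interval of length $h$ is at most $g_n(h)$, by the strong Markov property at the first visit to $n$ in that interval. Cut the time axis into intervals of length $1/\omega$ on both sides of $t_n$. For every $\omega>0$ this gives
$$F_n(\nu)\le\frac{\nu\,g_n(1/\omega)}{1-e^{-\nu/\omega}}\le(\nu+\omega)\,g_n(1/\omega).\tag{8}$$

The kernel $\frac\nu2e^{-\nu|t|}$ has Fourier transform $\nu^2/(\nu^2+\omega^2)$. Differentiating in $\nu$ and inverting the transform yields
$$F_n'(\nu)=\frac1\pi\int_{\mathbb R}\frac{\nu\omega^2}{(\nu^2+\omega^2)^2}\,e^{\mathrm i\omega t_n}\,[p(0)R(\omega)]_n\,d\omega.\tag{9}$$
To justify (9), replace $p_n(t)$ by $e^{-\varepsilon t}p_n(t)$, apply Fubini's theorem, and let $\varepsilon\downarrow0$ with (4) as the dominating bound.

Now take absolute values in (9), use $R(-\omega)=\overline{R(\omega)}$, and apply (8) inside the integral at each frequency. Summing over $n$ with Lemma 1,
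$$\sum_n2F_n|F_n'|\le\frac{4\cdot49}\pi\int_0^\infty\frac{\nu(\nu+\omega)}{(\nu^2+\omega^2)^2}\,d\omega=\frac{49+98/\pi}{\nu}\le\frac{81}\nu .$$
Integration over $[\nu_0,\nu_1]$ completes the proof. ∎

**Theorem 1.** Assume (2) and $H\ge1$. For every initial law $p(0)$ and every non-empty $S\subseteq\mathcal V$,
$$\sum_{n\in S}\ \max_{0\le t\le H}p_n(t)\le74\,\kappa(|S|).$$

*Proof.* Let $d=|S|$. The sum is trivially at most $d$, so it suffices to bound it by $74\sqrt{d\log(1+H/d)}$. Write $p(t)=\sum_k\pi_k(t)\,p(0)\Pi^k$, with Poisson weights $\pi_k(t)=e^{-t}t^k/k!$.

*Early peaks.* We have
$$\sum_n|\dot p_n(t)|\le\sum_k\pi_k(t)\frac{|k-t|}{t}\le t^{-1/2}.$$
Since $\sum_n\dot p_n=0$, integrating the positive parts gives, for every $\theta>0$,
$$\sum_n\max_{t\le\theta}p_n(t)\le1+\sqrt\theta.\tag{10}$$
If $d\ge H$, then $d\log(1+H/d)\ge H\log2$, and (10) with $\theta=H$ proves the theorem. Assume now $d<H$. By (10), the agents with $t_n\le d$ contribute at most $2\sqrt d$.

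*Late peaks.* Let $t>d$ and $0\le z\le\sqrt d/2$. Take the upper sign if $k\ge t$ and the lower sign otherwise. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\frac{\pi_k(t\pm z)}{\pi_k(t)}=e^{\mp z}\Big(1\pm\frac zt\Big)^k\ge e^{\mp z}\Big(1\pm\frac zt\Big)^t\ge e^{-z^2/t}\ge e^{-1/4}.$$
Thus $p_n(t+z)+p_n(t-z)\ge e^{-1/4}p_n(t)$. With $\nu_1=1/\sqrt d$, every agent with $t_n>d$ therefore satisfies
$$F_n(\nu_1)\ge\tfrac12(1-e^{-1/2})e^{-1/4}\,\bar p_n\ge\bar p_n/7.$$

Take $\nu_0=\sqrt d/H<\nu_1$. Since $t_n\le H$ and $\sum_np_n(t)=1$,
$$\sum_nF_n(\nu_0)\le\frac{\nu_0}2\int_0^\infty e^{-\nu_0(t-H)^+}dt=\frac{\sqrt d+1}2\le\sqrt d .$$
Moreover, $F_n(\nu_1)\le F_n(\nu_0)+|F_n(\nu_1)^2-F_n(\nu_0)^2|^{1/2}$. The Cauchy–Schwarz inequality and Lemma 2 give
$$\sum_{n\in S}F_n(\nu_1)\le\sqrt d+9\sqrt{d\log(H/d)} .$$
Early and late peaks together contribute at most $9\sqrt d+63\sqrt{d\log(H/d)}$. This proves the claim, because $\log(1+H/d)\ge\log2$ and $9/\sqrt{\log2}<11$. ∎

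### C. Networks that favor the date-setter

Call $K$ disjoint sets $S_1,\dots,S_K\subseteq\mathcal V$ *successive elites* if there are dates $T_j\le H$ with $\sum_{n\in S_j}p_n(T_j)\ge7/8$ for every $j$.

**Lemma 3.** If a network has $K$ successive elites of total size $Z$, then for all initial opinions
$$v\ge\frac78\cdot\frac{B_2}{B_2+(Z+B_1)/K}.$$

*Proof.* Given $a_1$, choose $j$ with $\sum_{n\in S_j}(1+a_{1,n})\le(Z+B_1)/K$. Write $p_n=p_n(T_j)$ and $P=\sum_{n\in S_j}p_n$. Firm 2 plays $T_j$ and $a_{2,n}=B_2p_n/P$ on $S_j$. By the Cauchy–Schwarz inequality,
$$s\ge\frac{B_2}P\sum_{n\in S_j}\frac{p_n^2}{1+a_{1,n}+a_{2,n}}\ge\frac{B_2P}{B_2+(Z+B_1)/K}.\qquad∎$$

The next construction is a pure-birth chain with geometrically growing holding times, the mechanism of Morris's approximate counter [13]. Pure-birth chains also serve as extremal examples in [8], [9].

**Lemma 4.** Let $H\ge3$ and $1\le M\le N$. Some weighted directed tree on $N$ agents satisfying (2) has $K\ge2^{-17}\kappa(M)$ successive elites of total size at most $M$.

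*Proof.* Since $\kappa(M)\le\sqrt H\le2\kappa(H)$, it suffices to treat $M\le H$ and obtain $K\ge2^{-16}\kappa(M)$. Put $\ell=\log(1+H/M)\ge\log2$.

If $\kappa(M)<2^{16}$, let every other agent listen to agent 1 with unit weight. Then $p_1(3)\ge1-e^{-3}>7/8$, and $K=1$ suffices. From now on assume $\kappa(M)\ge2^{16}$.

We use $Z\le M/16$ relay agents $1,\dots,Z$ and numbers $1=h_0\le h_1\le\cdots$. Relay $k<Z$ listens to relay $k+1$ with weight $1/h_k$, and relay $Z$ listens to nobody. The other agents form the *crowd* and listen to relay 1 with unit weight.

From the crowd, the chain reaches relay $k$ at time $\sigma_k=\sum_{l<k}h_lE_l$, where the $E_l$ are independent unit exponentials. We define $\sigma_{Z+1}$ by the same formula. The crowd has initial mass at least $15/16$, and $(15/16)^2>7/8$. It is therefore enough that the chain started in the crowd lies in $S_j$ at time $T_j$ with probability at least $15/16$.

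*Case $M<2^{12}\ell$.* Take
$$K=Z=\lfloor2^{-15}M\rfloor\ge2^{-16}\kappa(M),\qquad h_k=1025^k,\qquad S_j=\{j\},\qquad T_j=h_j/32.$$
The dates are admissible, since $\log h_K\le7K\le\ell\le\log H$. As $\mathbb E\sigma_j\le h_j/1024$, Markov's inequality gives $\Pr(\sigma_j>T_j)\le1/32$. Also $\Pr(\sigma_{j+1}\le T_j)\le\Pr(E_j\le1/32)\le1/32$.

*Case $M\ge2^{12}\ell$.* Here $\kappa(M)=\sqrt{M\ell}$. Take
$$w=\lfloor\sqrt{M/\ell}\rfloor\ge64,\quad K=\lfloor\kappa(M)/128\rfloor,\quad Z=2Kw,\quad\beta=32/w^2,\quad h_k=(1+\beta)^k .$$
Then $K\ge\kappa(M)/256$, $Z\le M/64$ and $\beta Z=64K/w\le\ell$.

Split the relays into $K$ consecutive blocks of length $2w$. For the block $S_j=\{k-w,\dots,k+w-1\}$, set $T_j=\mathbb E\sigma_k$. These dates are admissible, because
$$\mathbb E\sigma_Z\le Z\,\frac{e^{\beta Z}-1}{\beta Z}\le Z\,\frac{e^\ell-1}\ell=\frac{ZH}{M\ell}\le H .$$
We have $\operatorname{Var}\sigma_l\le h_l^2/(2\beta)$ for every $l$. In addition, $T_j-\mathbb E\sigma_{k-w}\ge wh_{k-w}$ and $\mathbb E\sigma_{k+w}-T_j\ge wh_k$. Chebyshev's inequality gives
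$$\Pr(\sigma_{k-w}>T_j)+\Pr(\sigma_{k+w}\le T_j)\le\frac{1+(1+\beta)^{2w}}{2\beta w^2}\le\frac{1+e}{64}<\frac1{16}.\qquad∎$$

The union of these elites has total peak AIP at least $7K/8$. Theorem 1 is therefore sharp up to its constant, for every set size and every $H\ge3$.

### D. Expressing the value of the date

**Theorem 2.** Let $N\ge1$, $H\ge3$, $B_1\ge1$ and $B_2>0$, and put
$$M=\min\{N,B_1\},\qquad r=\kappa(M)\,\frac{B_2}{B_1}.$$

1. On every network of $N$ agents satisfying (2), and for all initial opinions, $v\le s_0+74r$. The allocation $a^{\rm WF}$ secures this bound.
2. On some such network, which depends only on $N$, $B_1$ and $H$, we have $v\ge\frac78\,r/(r+2^{18})$ for all initial opinions.

Consequently, the supremum of the gain over networks and initial opinions satisfies
$$\sup\,(v-s_0)\asymp\min\Big\{1,\ \kappa(M)\frac{B_2}{B_1}\Big\}.$$

*Proof.* Let $S$ be the support of $a^{\rm WF}$ and $d=|S|$. By Theorem 1,
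$$\delta\,(B_1+d)=\sum_{n\in S}\bar p_n\le74\,\kappa(d).$$
If $d\le B_1$, then $d\le M$ and $\kappa(d)\le\kappa(M)$. If $d>B_1$, then $M=B_1$ and $\kappa(d)/d\le\kappa(M)/B_1$. In both cases $\delta\le74\kappa(M)/B_1$, and Proposition 2 gives the first claim.

The second claim follows from Lemmas 3 and 4, since $(Z+B_1)/K\le2^{18}B_1/\kappa(M)$. For the last one, use $v\le1$ in the upper bound, and let all $y_n$ tend to zero in the lower bound. ∎

In the worst case, the choice of the date thus multiplies the budget ratio $B_2/B_1$ by $\kappa(M)$. There are three regimes.

| Deadline | Order of $\kappa(M)$ |
|---|---|
| $H\le M$ | $\sqrt H$ |
| $M\le H\le Me^M$ | $\sqrt{M\log(1+H/M)}$ |
| $H\ge Me^M$ | $M$ |

We always have $r\le B_2\sqrt{\log(1+H)/B_1}$. The two sides have the same order when $N\ge B_1$ and $B_1^2\le H\le e^{B_1}$. In particular, a budget
$$B_1\ge\max\{1,\ (74B_2/\epsilon)^2\log(1+H)\}$$
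holds the gain of Firm 2 to $\epsilon$ on every network, however large.

## IV. Performance analysis on examples

### A. Chosen date versus fixed date

The square root already appears with unit weights. Take the tree of Lemma 4 with all $h_k=1$, and
$$Z=16K(K+1),\qquad N=16Z,\qquad H=B_1=16K^2.$$
From the crowd, the number of steps made by time $T$ is Poisson with mean $T$, truncated at $Z$. By Chebyshev's inequality, the sets $S_j=\{k:16j(j-1)<k\le16j(j+1)\}$, $1\le j\le K$, are successive elites with dates $T_j=16j^2$. Lemma 3 gives
$$v\ge\frac78\cdot\frac{B_2}{B_2+8\sqrt{B_1}+16}.$$
Hence $B_2=16\sqrt{B_1}+32$ wins at least $7/12$ of the market. The table compares this with the bound from (3), for $y_n=0.1$.

| $N$ | $B_1$ | $B_2$ | Equilibrium share, any fixed date | Equilibrium share, chosen date |
|---|---|---|---|---|
| 166,400 | $10^4$ | 1,632 | $\le0.264$ | $\ge0.583$ |
| 16,064,000 | $10^6$ | 16,032 | $\le0.117$ | $\ge0.583$ |

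### B. Influence of the graph structure

If the weights are symmetric, then $p(T)$ is uniform at all dates and the choice of the date is worthless.

If each agent averages its neighbors in a connected simple undirected graph with $N\ge2$, then $\Pi$ is the simple random walk and (1) gives $\sum_n\bar p_n\le4e\log N$. Proposition 2 then bounds the gain by $4e(\log N)B_2/B_1$. By contrast, the multiplier on the unweighted directed tree above is of order $\sqrt N$.

## V. Conclusion

We have determined, up to universal constants, the most that a firm choosing the date can gain in the budget-constrained marketing duopoly. A directed network can hand its influence to many disjoint groups in turn, and the rival has to defend all of them. The dynamics also limit this effect: for fixed $H$, $d$ agents can form only $O(\kappa(d))$ such groups. Water-filling on the peak AIP is a defense of optimal worst-case order, and it needs no knowledge of the initial opinions or of $B_2$.

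The bound relies on continuous time. With synchronous discrete updates, a path can pass almost all the influence to a new agent at every step. The corresponding sharp results with advertising prices or binding per-agent caps are left open.

## References

[1] V. S. Varma, I.-C. Morărescu, S. Lasaulce, and S. Martin, "Marketing resource allocation in duopolies over social networks," *IEEE Control Systems Letters*, vol. 2, no. 4, pp. 593–598, 2018; arXiv:2011.08553.

[2] J. Keppo, L. Smith, and D. Davydov, "Optimal electoral timing: Exercise wisely and you may live longer," *Review of Economic Studies*, vol. 75, 2008.

[3] M. Brede, V. Restocchi, and S. Stein, "Effects of time horizons on influence maximization in the voter dynamics," arXiv:1810.02739, 2018.

[4] X. He and D. Kempe, "Robust influence maximization," arXiv:1602.05240, 2016.

[5] V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morărescu, "Allocating marketing resources over social networks: A long-term analysis," arXiv:2011.09268, 2020.

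[6] M. Bastopcu, S. R. Etesami, and T. Başar, "Online and offline dynamic influence maximization games over social networks," arXiv:2309.14317, 2023.

[7] S. Goyal and M. Kearns, "Competitive contagion in networks," arXiv:1110.6372, 2011.

[8] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[9] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

[10] R. Chiclana, "Nonconcentration of hitting times for random walks on graphs," arXiv:2605.17513, 2026.

[11] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, pp. 170–174, 1952.

[12] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, pp. 315–324, 1962.

[13] R. Morris, "Counting large numbers of events in small registers," *Communications of the ACM*, vol. 21, pp. 840–842, 1978.
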